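\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\lf}{\mathfrak{l}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf The loss weights in backward differential deep learning for BSDEs:\\[2pt]
sharp error propagation and a threshold at the time step}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
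\end{center}

\section*{Abstract}
The backward differential deep learning scheme of Kapllani and Teng approximates the processes $(Y,Z,\Gamma)$ of a backward stochastic differential equation (BSDE) by three networks. At each of $N$ time steps it minimizes a weighted sum $\omega_1\mathbf L^y+\omega_2\mathbf L^z$ of the residuals of the BSDE and of its Malliavin derivative. We ask what the two weights do. We show that they set the time over which the scheme remembers an error in $Z$. For $\omega_1$ bounded away from zero, the summed approximation errors of the three networks enter the total error with the coefficients $N\log\bigl(e/(\omega_1\Delta t+\omega_2)\bigr)$, $1+N\omega_2$ and $1/N$, and each coefficient is sharp up to a constant. Taking $\omega_2$ of the order of $\Delta t$ therefore gains a factor $N$ over the known bounds in both the $Z$ term and the $\Gamma$ term. We also find an exact threshold at $\omega_2/\omega_1=\Delta t$. Below it, the error in $(Y,Z)$ depends on the $Z$ network only through its ability to approximate the true process $Z$, without amplification. Above it, this approximation error can be amplified exponentially in $N$. Finally, we solve the scheme in closed form for the Black-Scholes BSDE. The formula reproduces published errors, and it shows that the hedge of a digital option converges to the right limit only if $\omega_2\to0$.

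\medskip\noindent
{\bf Keywords}\quad{\slshape backward stochastic differential equations, differential deep learning, loss weights, error propagation, Malliavin calculus, option hedging}

\section{Introduction}
\label{sec1}
This paper deals with deep learning approximations of the backward stochastic differential equation (BSDE)
\begin{equation}
\left\{\begin{aligned}
X_t&=x_0+\int_0^t a(s,X_s)\,ds+\int_0^t b(s)\,dW_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s,
\end{aligned}\right.\qquad t\in[0,T],
\label{bsde}
\end{equation}
driven by a $d$-dimensional Brownian motion $W$. In finance, $Y$ is an option price and $Z$ gives the hedge. The Jacobian $\Gamma$ of $Z$ with respect to the state is the second-order sensitivity.

Deep learning methods for~\eqref{bsde} began with~\cite{EHJ}. The deep backward dynamic programming (DBDP) scheme of Hur\'e, Pham and Warin~\cite{HPW} fits one network to $Y$ and one to $Z$ at each of $N$ time steps of length $h=T/N$. Let $\eps_n^y$ and $\eps_n^z$ be the squared approximation errors of these networks at step $n$. They contribute at most a multiple of $N\sum_n\eps_n^y+\sum_n\eps_n^z$ to the mean squared error. The same powers of $N$ occur in~\cite{OXW} and in the recent regression variant~\cite{HJL}. The multistep scheme of~\cite{GPW} gains a factor $N$ in both terms, but each of its losses involves all later networks. These bounds control $Z$ only on average over time, and they do not cover $\Gamma$. The One Step Malliavin (OSM) scheme of Negyesi, Andersson and Oosterlee~\cite{NAO} controls $Z$ uniformly in time, and also $\Gamma$. It discretizes the BSDE for the Malliavin derivative and uses a third network, with errors $\eps^\gamma_n$. Its bound contains $N\sum_n(\eps_n^y+\eps_n^z)+\sum_n\eps_n^\gamma$. Residual methods that involve the Hessian are analyzed in~\cite{ZL} under a uniform regularity bound on the network outputs. We need no such bound.

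Kapllani and Teng~\cite{KT}, building on differential machine learning~\cite{HS}, train the three networks together. Their differential learning backward dynamic programming (DLBDP) scheme minimizes one loss $\omega_1\mathbf L^y_n+\omega_2\mathbf L^z_n$, where $\omega_1+\omega_2=1$. They take $\omega_1=1/(d+1)$. Theorem~5.1 of~\cite{KT} bounds the error by
\begin{equation}
C\Bigl\{h+N\sum_n(\omega_1\eps_n^y+\omega_2\eps_n^z)+\sum_n(\omega_2\eps_n^y+\omega_1\eps_n^z+\omega_2\eps_n^\gamma)\Bigr\},
\label{KTbound}
\end{equation}
and the authors suggest that the weights can be used to control the effect of the network errors. However, the constant in~\eqref{KTbound} depends on the weights, since the proof divides by them when (51) of~\cite{KT} is inserted into (41). For fixed weights, \eqref{KTbound} has the same powers of $N$ as the OSM bound. This leaves a question which, to our knowledge, has not been studied: \emph{what do the weights do, and how should they scale with the time step?}

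Our answer starts from the fact that the $Z$ network occurs in both losses, and that the two losses pull it towards different functions. The first is computed from the previous $Y$ network and the second from the previous $Z$ network. The joint loss mixes them in the proportions $\lambda$ and $1-\lambda$, where
\begin{equation}
w:=\omega_1h+\omega_2,\qquad \lambda:=\frac{\omega_1h}{w}.
\label{wl}
\end{equation}
An error in $Z$ is thus forgotten after a time of order $w$. With $\Lambda:=\log(e/w)$, we obtain the following coefficients of the summed network errors.
\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
Bound & Processes & $\sum\eps_n^y$ & $\sum\eps_n^z$ & $\sum\eps_n^\gamma$\\ \hline
DBDP~\cite{HPW}, and~\cite{HJL} & $Y$, time average for $Z$ & $N$ & $1$ & --\\
OSM~\cite{NAO}, DLBDP~\cite{KT} & $Y,Z,\Gamma$ & $N$ & $N$ & $1$\\
DLBDP, Theorem~\ref{thm:main} & $Y,Z,\Gamma$ & $\Lambda N$ & $1+N\omega_2$ & $1/N$\\ \hline
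\end{tabular}
\end{center}
More precisely, our results are as follows.
\begin{itemize}
\item[(i)] The last row holds with a constant that is uniform as $\omega_2\to0$ (Theorem~\ref{thm:main}). Every entry is sharp for every choice of weights, including the logarithm (Theorem~\ref{thm:sharp}). We also find the sharp coefficient of the optimization error, which penalizes $\omega_2\ll h$. Up to the logarithm, the best order of $\omega_2$ is therefore $h$.
\item[(ii)] The errors $\eps_n^z$ in the table refer to functions that depend on earlier training. If $\omega_2/(\omega_1h)$ stays below a constant smaller than one, the error in $(Y,Z)$ can instead be bounded using the time average of the best approximation errors of the \emph{true} $Z$ (Theorem~\ref{thm:threshold}). This fails as soon as $\omega_2/(\omega_1h)\ge1$ (Theorem~\ref{thm:failure}).
\item[(iii)] For linear drivers the effect of the weights has a closed form (Section~\ref{sec53}). It accounts for the gain over DBDP in $Z_0$ reported in~\cite{KT} for a call on coarse grids. It also shows that fixed weights give a wrong hedge for digital options.
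\end{itemize}
Sharpness is meant in the worst case over the parameter sets of the networks. We do not claim that small $\omega_2$ is best for every architecture, and the call option in (iii) is a case where large $\omega_2$ gives a smaller discretization error.

The proofs rest on two observations. The first is a discrete version of the maximal regularity estimate for parabolic equations, which controls the error in $\Gamma$ by $\mathbb L^2$ errors in $Y$. We use the variance as the energy, because the law of $X_t$ degenerates at $t=0$. The second is that the three networks have separate parameters, so optimality can be tested for one network at a time. Two further tools are standard: integration by parts averaged over the Brownian increments, as in~\cite{CG}, and exponentially weighted norms, as in~\cite{EPQ}.

Section~\ref{sec2} fixes the notation and proves two auxiliary lemmas. Section~\ref{sec3} recalls the scheme and identifies the functions that it learns. The upper bounds are proved in Section~\ref{sec4}. Section~\ref{sec5} contains the lower bounds and the option pricing examples, and Section~\ref{sec6} sums up.

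\section{Preliminaries}
\label{sec2}
\subsection{Notation}
We use the following conventions.
\begin{itemize}
\item $h=T/N\le1$, $t_n=nh$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$, $a_n=a(t_n,\cdot)$, $b_n=b(t_n)$ and $J_n=I+h\nabla a_n$. Unless stated otherwise, sums and maxima run over $n=0,\dots,N-1$. The Euler scheme is
\[X_0^\Delta=x_0,\qquad X_{n+1}^\Delta=X_n^\Delta+ha_n(X_n^\Delta)+b_n\Delta W_n.\]
\item $|\cdot|$ is the Frobenius norm. Gradients are row vectors. The rows of a Jacobian are the gradients of the components.
\item Functions of $x$ are Borel with at most polynomial growth. A function $\varphi$ that belongs to time $t_n$ is evaluated at $X_n^\Delta$. We write $\|\varphi\|^2=\E|\varphi(X_n^\Delta)|^2$, with inner product $\langle\cdot,\cdot\rangle$. The mean is $\m(\varphi)=\E\varphi(X_n^\Delta)$ and the variance is $\V(\varphi)=\|\varphi-\m(\varphi)\|^2$.
\item For a row vector $p$ and a matrix $A$ at time $t_n$, we put $\|p\|_b=\|pb_n\|$ and $\|A\|_b=\|b_n^\top Ab_n\|$. Under our assumptions these norms are equivalent to $\|\cdot\|$.
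\item For $\varphi$ at time $t_{n+1}$ we define two functions at time $t_n$:
\begin{align*}
P_n\varphi(x)&=\E\bigl[\varphi(x+ha_n(x)+b_n\Delta W_n)\bigr],\\
H_n\varphi(x)&=h^{-1}\E\bigl[\varphi(x+ha_n(x)+b_n\Delta W_n)\Delta W_n^\top\bigr]b_n^{-1}.
\end{align*}
For vector-valued $\varphi$, the matrix $H_n\varphi$ has the rows $H_n\varphi^i$. Gaussian integration by parts gives
\begin{equation}
\nabla P_n\varphi=(H_n\varphi)J_n,\qquad H_n\varphi=P_n\nabla\varphi,
\label{commute}
\end{equation}
the second identity for $\varphi\in C^1$ with a gradient of polynomial growth.
\item We fix $\underline\omega\in(0,1/2]$. The constants $C,c>0$ depend only on $a,b,f,g,d,T$ and $\underline\omega$, and $N$ is assumed to exceed such a constant. In particular they do not depend on $N$, on the weights or on the networks.
\end{itemize}

\subsection{Assumptions and regularity of the solution}
We work with additive noise and smooth coefficients, as in~\cite[Section~5]{KT}.

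\medskip\noindent{\bf AX.} {\it The point $x_0$ is deterministic. The function $a$ is twice continuously differentiable in $x$, and $a,\nabla a,\nabla^2a,b,b^{-1}$ are bounded. The functions $a,\nabla a,b$ are $1/2$-H\"older continuous in $t$, uniformly in $x$.}

\medskip\noindent{\bf AY.} {\it The driver $f$ is twice continuously differentiable in $(x,y,z)$ with bounded first and second derivatives, and $f(\cdot,\cdot,0,0)$ is bounded. The driver and its first derivatives are uniformly $1/2$-H\"older continuous in $t$. Moreover, $g\in C_b^{2+\lf}(\R^d)$ for some $\lf\in(0,1)$.}

\medskip
By~\cite[Chapter~V, Theorem~8.1]{LSU}, the equation
\begin{equation}
\partial_tu+\nabla u\,a+\tfrac12\Tr[bb^\top\nabla^2u]+F=0,\qquad F:=f(t,x,u,\nabla u\,b),\qquad u(T,\cdot)=g,
\label{pde}
\end{equation}
has a solution $u\in C_b^{1+\lf/2,\,2+\lf}([0,T]\times\R^d)$. Then $Y_t=u(t,X_t)$, $Z_t=\nabla u(t,X_t)b(t)$ and $\Gamma_t=b(t)^\top\nabla^2u(t,X_t)$. Put $u_n=u(t_n,\cdot)$, $F_n=F(t_n,\cdot)$ and
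\[
\tau_n:=u_n-P_nu_{n+1}-hF_n,\qquad K(t):=(T-t)^{(\lf-1)/2},\qquad K_n:=K(t_n).
\]
Note that $c\le K_n\le h^{-1/2}$ and $h\sum_nK_n^2\le C$.

\begin{lemma}[Consistency]
\label{lem:cons}
Under AX and AY we have, uniformly in $x$,
\begin{equation}
\begin{aligned}
|\tau_n|&\le Ch^{3/2}, & |P_n\nabla u_{n+1}-\nabla u_n|&\le Ch,\\
|\nabla\tau_n|&\le Ch^{3/2}K_n,\qquad & |J_n^\top P_n\nabla^2u_{n+1}-\nabla^2u_n|&\le Ch^{1/2}K_n.
\end{aligned}
\label{cons}
\end{equation}
Moreover, for $t\in[t_n,t_{n+1})$,
\begin{equation}
\E|Y_t-u_n(X_n^\Delta)|^2+\E|Z_t-\nabla u_n(X_n^\Delta)b_n|^2\le Ch,\qquad
\E|\Gamma_t-b_n^\top\nabla^2u_n(X_n^\Delta)|^2\le ChK(t)^2.
\label{path}
\end{equation}
\end{lemma}
\begin{proof}
Let $G_{t,s}$ be convolution with the centered Gaussian law of covariance $\int_t^sbb^\top$. Then $u(t)=G_{t,T}g+\int_t^TG_{t,s}(\nabla u\,a+F)(s)\,ds$. The functions $\nabla^2g$ and $\nabla(\nabla u\,a+F)$ are uniformly $\lf$-H\"older in $x$. Hence $\nabla^3u$ is continuous for $t<T$, and
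\[|\nabla^3u(t,x)|\le CK(t)+C\int_t^T(s-t)^{\lf/2-1}ds\le CK(t).\]
By~\eqref{pde}, also $|\partial_t\nabla u|\le CK(t)$. Fix $t\in[t_n,t_{n+1})$ and let $\varphi=\nabla u(t,\cdot)-\nabla u_n$. Then $|\varphi|\le C\int_{t_n}^{t_{n+1}}K\le ChK_n\le Ch^{1/2}$. Using $\sup|\nabla\varphi|\le C(h^{-1/2}\sup|\varphi|+h^{1/2}\sup|\nabla^2\varphi|)$, we obtain
\begin{equation}
\begin{aligned}
|u(t,x')-u_n(x)|+|\nabla u(t,x')-\nabla u_n(x)|&\le C(h^{1/2}+|x-x'|),\\
|\nabla^2u(t,x')-\nabla^2u_n(x)|&\le CK(t)(h^{1/2}+|x-x'|).
\end{aligned}
\label{modulus}
\end{equation}
Together with the Euler estimate $\E|X_t-X_n^\Delta|^2\le Ch$~\cite[Theorem~5.3.1]{Zhang}, this gives~\eqref{path}. It also gives the bound on the Hessians in~\eqref{cons} for $n\le N-2$, because $K_{n+1}\le CK_n$. For $n=N-1$ that bound reads $Ch^{\lf/2}$ and follows from the H\"older continuity of $\nabla^2u$.

Let $\xi_t=x+(t-t_n)a_n(x)+b_n(W_t-W_{t_n})$. It\^o's formula and~\eqref{pde} give
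\[
\tau_n(x)=\E\int_{t_n}^{t_{n+1}}\Bigl(\nabla u\,(a-a_n(x))+\tfrac12\Tr\bigl[(bb^\top-b_nb_n^\top)\nabla^2u\bigr]+F-F_n(x)\Bigr)(t,\xi_t)\,dt,
\]
so $|\tau_n|\le Ch^{3/2}$ by~\eqref{modulus}. The components of $\nabla u$ solve~\eqref{pde} with $\nabla u\nabla a+\nabla F$ in place of $F$. The same computation therefore yields
\[|\nabla u_n-P_n\nabla u_{n+1}-h(\nabla u_n\nabla a_n+\nabla F_n)|\le Ch^{3/2}K_n.\]
This implies the two remaining bounds, since $\nabla\tau_n=\nabla u_n-(P_n\nabla u_{n+1})J_n-h\nabla F_n$.
\end{proof}

\subsection{Malliavin calculus on the time grid}
The operator $H_n$ has norm of order $h^{-1/2}$. The next lemma shows that this factor is not lost in a covariance, even close to $t=0$.

\begin{lemma}
\label{lem:gauss}
Assume AX. Let $\xi$ be a row-vector-valued function and $S$ a scalar function, both at time $t_{n+1}$. Then
\begin{gather}
\|P_n\xi\|^2+ch\|H_n\xi\|^2\le\|\xi\|^2,\qquad \V(P_n\xi)+ch\|H_n\xi\|^2\le\V(\xi),\label{bessel}\\
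|\m(H_nS)|\le Ct_{n+1}^{-1/2}\|S\|,\qquad |\langle P_n\xi-\m(P_n\xi),H_nS\rangle|\le C\|S\|\,\|H_n\xi\|.\label{cov}
\end{gather}
The inequalities~\eqref{bessel} also hold for $S$ in place of $\xi$.
\end{lemma}
\begin{proof}
The first inequality is Bessel's inequality for the orthonormal variables $1$ and $h^{-1/2}\Delta W_n^i$, conditionally on $X_n^\Delta$. Applied to $\xi-\m(\xi)$, it gives the second.

For~\eqref{cov} we may assume $S\in C_c^\infty$, by density and~\eqref{bessel}. For $k\le n$ let
\[M_k=\frac{\partial X_{n+1}^\Delta}{\partial\Delta W_k}=J_n(X_n^\Delta)\cdots J_{k+1}(X_{k+1}^\Delta)\,b_k.\]
The matrices $M_k$ and $M_k^{-1}$ are bounded by $C$. So is the derivative of $M_k$ with respect to any $\Delta W_j$, as it is a sum of at most $N$ terms of size $Ch$. Let $\varphi$ be a row-vector-valued $C^1$ function at time $t_n$ with a Jacobian of polynomial growth, and put $U_k=M_k^{-1}\varphi(X_n^\Delta)^\top$. By~\eqref{commute}, $\langle\varphi,H_nS\rangle=\E[\partial_{\Delta W_k}(S(X_{n+1}^\Delta))\,U_k]$ for each $k\le n$. Summing over $k$ and integrating by parts gives
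\[
(n+1)\langle\varphi,H_nS\rangle=\E[S(X_{n+1}^\Delta)\,\Theta],\qquad \Theta=\sum_{k\le n}\bigl(h^{-1}U_k^\top\Delta W_k-\operatorname{div}_{\Delta W_k}U_k\bigr).
\]
The $\mathbb L^2$ bound for the Gaussian divergence~\cite[Proposition~1.3.1]{Nualart} reads
\[\E\Theta^2\le h^{-1}\sum_{k\le n}\E|U_k|^2+\sum_{j,k\le n}\E|\partial_{\Delta W_j}U_k|^2.\]
Therefore
\[
|\langle\varphi,H_nS\rangle|\le C\|S\|\bigl(t_{n+1}^{-1/2}\|\varphi\|+\|\nabla\varphi\|\bigr).
\]
Constant $\varphi$ gives the first part of~\eqref{cov}. Now take $\varphi=P_n\xi-\m(P_n\xi)$. The Gaussian Poincar\'e inequality in $\Delta W_0,\dots,\Delta W_{n-1}$ gives $\|\varphi\|^2\le Ct_n\|\nabla\varphi\|^2$, and $\|\nabla\varphi\|\le C\|H_n\xi\|$ by~\eqref{commute}. This proves the second part.
\end{proof}

\section{The backward differential deep learning scheme and its weights}
\label{sec3}
Let $\omega_1,\omega_2>0$ with $\omega_1+\omega_2=1$. Let $\cN_n^y,\cN_n^z,\cN_n^\gamma$ be nonempty classes of functions with values in $\R$, $\R^{1\times d}$ and $\R^{d\times d}$. In~\cite{KT} they consist of the realizations of three networks with separate parameters. We assume nothing about their structure.

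The DLBDP scheme starts from $y_N=g$ and $z_N=\nabla g\,b_N$. For $n=N-1,\dots,0$ it chooses $(y_n,z_n,\gamma_n)\in\cN_n^y\times\cN_n^z\times\cN_n^\gamma$ so as to minimize $\mathbf L_n=\omega_1\mathbf L_n^y+\omega_2\mathbf L_n^z$, where
\begin{equation}
\begin{aligned}
\mathbf L_n^y(y,z)&=\E\bigl|y_{n+1}(X_{n+1}^\Delta)-y+hf-z\Delta W_n\bigr|^2,\\
\mathbf L_n^z(y,z,\gamma)&=\E\bigl|z_{n+1}(X_{n+1}^\Delta)b_{n+1}^{-1}J_nb_n-z+hf_D-(\gamma b_n\Delta W_n)^\top\bigr|^2,
\end{aligned}
\label{loss}
\end{equation}
and $f_D=\nabla_xf\,b_n+\nabla_yf\,z+\nabla_zf\,\gamma b_n$. Here $y,z,\gamma,J_n$ are evaluated at $X_n^\Delta$, and $f$ and its derivatives at $(t_n,X_n^\Delta,y,z)$.

We allow inexact training. We call $(y_n,z_n,\gamma_n)_n$ a \emph{run with tolerances} $\delta_n\ge0$ if, for every $n$, replacing \emph{one} of the three functions by another element of its class lowers $\mathbf L_n$ by at most $\delta_n$. Global minimizers, as assumed in~\cite{HPW,NAO,KT}, have $\delta_n=0$. For networks trained on samples, all statements are conditional on the training data, and $\delta_n$ includes the estimation error.

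It is convenient to write $z=pb_n$ and $\gamma=b_n^\top A$, so that $p$ approximates $\nabla u_n$ and $A$ approximates $\nabla^2u_n$. We keep the names of the classes under this change of variables. Put
\[
f_n(y,p)=f(t_n,\cdot,y,pb_n),\qquad f_n^D(y,p,A)=\nabla_xf_n+\nabla_yf_n\,p+\nabla_pf_n\,A,
\]
so that $f_D=f_n^Db_n$. Define
\[
\bar y_n=P_ny_{n+1},\qquad \zeta_n=H_ny_{n+1},\qquad \bar p_n=(P_np_{n+1})J_n,\qquad \bar A_n=J_n^\top H_np_{n+1}.
\]
Project both residuals in~\eqref{loss} onto $1$ and $\Delta W_n$, conditionally on $X_n^\Delta$. Up to a term that does not depend on $(y,p,A)$, this gives
\begin{equation}
\begin{aligned}
\mathbf L_n={}&\omega_1\|y-\bar y_n-hf_n(y,p)\|^2+\omega_1h\|p-\zeta_n\|_b^2\\
&+\omega_2\|p-\bar p_n-hf_n^D(y,p,A)\|_b^2+\omega_2h\|A-\bar A_n\|_b^2.
\end{aligned}
\label{proj}
\end{equation}
The second term pulls $p$ towards $\zeta_n$ and the third towards $\bar p_n+hf_n^D$. The analysis in~\cite{KT} treats these two functions as equal, see (26) and (29) there. They differ in general, and the weights act on their difference. Indeed, with $w$ and $\lambda$ from~\eqref{wl}, every function $\tilde p$ satisfies
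\begin{equation}
\omega_1h\|p-\zeta_n\|_b^2+\omega_2\|p-\tilde p\|_b^2=w\|p-\lambda\zeta_n-(1-\lambda)\tilde p\|_b^2+\omega_2\lambda\|\zeta_n-\tilde p\|_b^2.
\label{blend}
\end{equation}
We therefore define the \emph{targets} of step $n$ as $\bar A_n$ together with a solution of
\begin{equation}
\hat y_n=\bar y_n+hf_n(\hat y_n,\hat p_n),\qquad
\hat p_n=\lambda\zeta_n+(1-\lambda)\bigl(\bar p_n+hf_n^D(\hat y_n,\hat p_n,\bar A_n)\bigr).
\label{targets}
\end{equation}
For $\lambda=0$ these are the targets of~\cite{KT}, and for $\lambda=1$ those of~\cite{HPW}. The right-hand sides of~\eqref{targets} are continuous, and they are bounded by a polynomial in $|x|$ plus $Ch(|\hat y_n|+|\hat p_n|)$. By Brouwer's theorem there is a solution for each $x$, and all solutions have polynomial growth. We fix any Borel choice, for instance the lexicographically smallest. The approximation errors are
\begin{equation}
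\eps_n^y=\inf_{y\in\cN_n^y}\|y-\hat y_n\|^2,\qquad
\eps_n^z=\inf_{p\in\cN_n^z}\|p-\hat p_n\|_b^2,\qquad
\eps_n^\gamma=\inf_{A\in\cN_n^\gamma}\|A-\bar A_n\|_b^2.
\label{eps}
\end{equation}

\section{Convergence analysis}
\label{sec4}
Throughout this section AX and AY hold and $\omega_1\ge\underline\omega$. The choice $\underline\omega=1/(d+1)$ covers the weights of~\cite{KT} and all smaller values of $\omega_2$. We often use that
\begin{equation}
h\le w\le1,\qquad \underline\omega\,h/w\le\lambda\le h/w.
\label{wfacts}
\end{equation}
The total error of a run is
\[
\cE:=\max_n\E|Y_{t_n}-y_n(X_n^\Delta)|^2+\max_n\E|Z_{t_n}-z_n(X_n^\Delta)|^2+\sum_n\int_{t_n}^{t_{n+1}}\E|\Gamma_t-\gamma_n(X_n^\Delta)|^2dt.
\]
It agrees with the error in~\cite{KT} up to constant factors and a term of order $h$.

\subsection{A linear stability estimate}
Let $1\le\beta\le1/h$ and $B=1+\beta h$. For a sequence $\xi_n$ of functions or numbers put
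\[\nn{\xi}^2=h\sum_nB^n\|\xi_n\|^2.\]
Constants $C$ do not depend on $\beta$, while constants $C_\beta$ may. Note that $1\le B^n\le e^{\beta T}$.

\begin{lemma}
\label{lem:linear}
Suppose that $e_N=0$, $\pi_N=0$ and
\begin{equation}
e_n=P_ne_{n+1}+hs_n,\qquad \pi_n=\lambda v_n+(1-\lambda)P_n\pi_{n+1}+h\sigma_n,\qquad v_n:=H_ne_{n+1}.
\label{linsys}
\end{equation}
Let $\cS=\nn{s}^2+w\nn{\sigma}^2$. Write $(H\pi)_n=H_n\pi_{n+1}$ and $\dot\pi_n=(\pi_n-P_n\pi_{n+1})/h$. Then
\begin{gather}
\max_n\|e_n\|^2+\nn{e}^2+\nn{v}^2\le C\beta^{-1}\nn{s}^2,\qquad \nn{\pi}^2\le C\beta^{-1}\cS,\label{La}\\
\nn{H\pi}^2\le C\cS,\qquad w\nn{H\pi}^2\le C\beta^{-1/2}\cS,\label{Lb}\\
w\nn{\dot\pi}^2\le C\cS,\label{Lc}\\
\|\pi_n\|\le C\cS^{1/2}+Ch\sum_{n<k<N}(t_k+w)^{-1/2}\|s_k\|.\label{Ld}
\end{gather}
\end{lemma}
\begin{proof}
We set $v_N=0$ and $s_N=0$.

{\it Step 1.} By Young's inequality and~\eqref{bessel},
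\[\|e_n\|^2\le B\bigl(\|e_{n+1}\|^2-ch\|v_n\|^2\bigr)+2h\beta^{-1}\|s_n\|^2.\]
Multiplying by $B^n$ and summing gives the first part of~\eqref{La}. The triangle inequality gives
\[\bigl(1-(1-\lambda)B^{-1/2}\bigr)\nn{\pi}\le\lambda\nn{v}+h\nn{\sigma}.\]
The factor on the left is at least $\max(\lambda,\beta h/4)$. Hence $\nn{\pi}\le\nn{v}+2(h/(\lambda\beta))^{1/2}\nn{\sigma}$, and~\eqref{wfacts} completes the proof of~\eqref{La}.

{\it Step 2.} Consider a recursion
\begin{equation}
\xi_n=(1-\mu)(P_n\xi_{n+1}+\iota hH_ns_{n+1})+h\eta_n,\qquad \xi_N=0,
\label{rec}
\end{equation}
with $\mu\in[0,1]$ and $\iota\in\{-1,0,1\}$. Let $V_n$ be the variance of $P_n\xi_{n+1}+\iota hH_ns_{n+1}$. Expanding it and using Lemma~\ref{lem:gauss}, we get
\begin{align*}
V_n&\le\V(\xi_{n+1})-ch\|H_n\xi_{n+1}\|^2+C|\iota|h\|s_{n+1}\|\,\|H_n\xi_{n+1}\|+C|\iota|h\|s_{n+1}\|^2\\
&\le\V(\xi_{n+1})-\tfrac c2h\|H_n\xi_{n+1}\|^2+C|\iota|h\|s_{n+1}\|^2.
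\end{align*}
Apply Young's inequality with parameter $\mu+\beta h\le2$ to~\eqref{rec}. Since $(1+\mu)(1-\mu)^2(1+\mu+\beta h)\le B$, it gives
\[(1+\mu)\V(\xi_n)\le BV_n+\frac{6h^2}{\mu+\beta h}\|\eta_n\|^2.\]
Multiplying by $B^n$ and summing, we arrive at
\begin{equation}
\max_n\V(\xi_n)+\mu\sum_nB^n\V(\xi_n)+\nn{H\xi}^2\le C\Bigl(|\iota|\nn{s}^2+\frac{h}{\mu+\beta h}\nn{\eta}^2\Bigr).
\label{energy}
\end{equation}

{\it Step 3.} Apply $H_n$ to the equation for $e_{n+1}$ and use~\eqref{commute}. With $\kappa_n=P_n(v_{n+1}\nabla a_{n+1})$ and $D_n=\pi_n-v_n$, we find
\begin{align}
v_n&=P_nv_{n+1}+hH_ns_{n+1}+h\kappa_n,\label{veq}\\
D_n&=(1-\lambda)(P_nD_{n+1}-hH_ns_{n+1})+h\bigl(\sigma_n-(1-\lambda)\kappa_n\bigr).\label{Deq}
\end{align}
Here $\nn{\kappa}^2\le C\nn{v}^2\le C\cS$. We use~\eqref{energy} with $\mu=0$ for $v$ and with $\mu=\lambda$ for $D$. Since $h/\lambda\le Cw$, we obtain
\begin{equation}
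\max_n\V(\pi_n)+\nn{H\pi}^2\le C\cS,\qquad h\sum_nB^n\V(D_n)\le Cw\cS.
\label{centered}
\end{equation}
We can also apply~\eqref{energy} directly to $\pi$, with $\mu=\lambda$, $\iota=0$ and $\eta=\sigma+\lambda v/h$. This gives $\nn{H\pi}^2\le C\beta^{-1}w^{-2}\cS$. The geometric mean of the two bounds on $\nn{H\pi}^2$ completes the proof of~\eqref{Lb}.

{\it Step 4.} It remains to treat the means. By~\eqref{Deq} and~\eqref{cov},
\[|\m(D_n)|\le Ch\sum_{k\ge n}(1-\lambda)^{k-n}q_k,\qquad q_k:=t_{k+1}^{-1/2}\|s_{k+1}\|+\|\sigma_k\|+\|\kappa_k\|.\]
The Cauchy-Schwarz inequality and a change in the order of summation yield
\[h\sum_nB^n|\m(D_n)|^2\le C\,\frac h\lambda\;h\sum_kB^k\min\Bigl(t_{k+1},\frac h\lambda\Bigr)q_k^2\le Cw\cS.\]
With~\eqref{centered} we get $\nn{D}^2\le Cw\cS$. By~\eqref{linsys} and~\eqref{veq},
\[\dot\pi_n=\sigma_n-\frac\lambda h\bigl(P_nD_{n+1}-hH_ns_{n+1}-h\kappa_n\bigr).\]
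Since $\lambda/h\le1/w$, $h\le w$ and $\|hH_ns_{n+1}\|^2\le Ch\|s_{n+1}\|^2$, this proves~\eqref{Lc}.

Finally, \eqref{veq} and~\eqref{Deq} give
\[\m(\pi_n)=h\sum_{k\ge n}\bigl(1-(1-\lambda)^{k-n+1}\bigr)\m(H_ks_{k+1}+\kappa_k)+h\sum_{k\ge n}(1-\lambda)^{k-n}\m(\sigma_k).\]
The terms with $\kappa$ and $\sigma$ are at most $C\cS^{1/2}$, by the Cauchy-Schwarz inequality. For the term with $s$, we use~\eqref{cov} and
\[\bigl(1-(1-\lambda)^{k-n+1}\bigr)t_{k+1}^{-1/2}\le\min(1,t_{k+1}/w)\,t_{k+1}^{-1/2}\le\sqrt2\,(t_{k+1}+w)^{-1/2}.\]
Together with~\eqref{centered}, this proves~\eqref{Ld}.
\end{proof}

\subsection{One training step}
Fix a run, and put
\[e_n=y_n-u_n,\qquad \pi_n=p_n-\nabla u_n,\qquad \alpha_n=A_n-\nabla^2u_n,\qquad v_n=H_ne_{n+1}.\]
We freeze the drivers in~\eqref{targets} along the exact solution:
\[y_n^\circ=\bar y_n+hF_n,\qquad p_n^\circ=\lambda\zeta_n+(1-\lambda)(\bar p_n+h\nabla F_n).\]
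The residuals of the run are
\[r_n^y=y_n-y_n^\circ,\qquad r_n^z=p_n-p_n^\circ,\qquad r_n^\gamma=A_n-\bar A_n,\qquad r_n=p_n-\bar p_n-h\nabla F_n.\]
From the definition of $\tau_n$ and~\eqref{commute} we get
\begin{align}
e_n&=P_ne_{n+1}+r_n^y-\tau_n,\label{id1}\\
\pi_n-r_n^z=p_n^\circ-\nabla u_n&=\lambda(v_n+P_n\nabla u_{n+1}-\nabla u_n)+(1-\lambda)\bigl((P_n\pi_{n+1})J_n-\nabla\tau_n\bigr),\label{id2}\\
r_n&=\pi_n-(P_n\pi_{n+1})J_n+\nabla\tau_n.\label{id3}
\end{align}
Hence $(e,\pi)$ solves~\eqref{linsys}, and by~\eqref{cons} the sources satisfy
\begin{equation}
\|s_n\|\le h^{-1}\|r_n^y\|+Ch^{1/2},\qquad \|\sigma_n\|\le h^{-1}\|r_n^z\|+C\bigl(\lambda+\|\pi_{n+1}\|+h^{1/2}K_n\bigr).
\label{sources}
\end{equation}
We collect the local errors in the numbers
\begin{align*}
\ell_n&=h^{1/2}+\|e_n\|+\|e_{n+1}\|+\|\pi_n\|+\|\pi_{n+1}\|, & \chi_n&=\|r_n\|+\|r_n^z\|,\\
\Psi_n&=\ell_n+\|v_n\|+\|\alpha_n\|+\|r_n^\gamma\|, & Q_n&=w\,(h^2\Psi_n^2+h\chi_n\Psi_n).
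\end{align*}
The last one will bound the coupling between the networks. By~\eqref{id1}--\eqref{id3} and $h\le w$,
\begin{equation}
\|r_n^y\|\le C\ell_n,\qquad \chi_n\le C(\ell_n+\|v_n\|)\le C\Psi_n,\qquad h^2\chi_n^2+h^4\Psi_n^2\le CQ_n.
\label{crude}
\end{equation}
Finally, let $\rho_n^y=\inf_{y\in\cN_n^y}\|y-y_n^\circ\|$ and $\rho_n^z=\inf_{p\in\cN_n^z}\|p-p_n^\circ\|_b$.

\begin{lemma}
\label{lem:step}
Every run satisfies
\begin{align}
\|r_n^y\|^2&\le C(\eps_n^y+\delta_n+h^2\ell_n^2+Q_n),\label{Sy}\\
w\|r_n^z\|_b^2&\le w(\rho_n^z)^2+C(\eps_n^y+\delta_n+h^2\ell_n^2+Q_n),\qquad w(\rho_n^z)^2\le2w\eps_n^z+CQ_n,\label{Sz}\\
\Psi_n^2&\le C\Bigl(\ell_n^2+\|v_n\|^2+\|H_n\pi_{n+1}\|^2+hK_n^2+\eps_n^\gamma+\frac{\delta_n}{\omega_2h}\Bigr).\label{Sg}
\end{align}
\end{lemma}
\begin{proof}
We omit the index $n$.

{\it Step 1.} For any triple $(y',p',A')$ put $\phi'=f_n(y',p')-F$ and $\psi'=f_n^D(y',p',A')-\nabla F$. The function $f_n^D$ need not be globally Lipschitz. However, $\nabla F=f_n^D(u,\nabla u,\nabla^2u)$, and $\nabla u$ and $\nabla^2u$ are bounded. Thus
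\begin{equation}
|\phi'|\le C(|y'-u|+|p'-\nabla u|),\qquad |\psi'|\le C(|y'-u|+|p'-\nabla u|+|A'-\nabla^2u|).
\label{lip}
\end{equation}
Let $\hat\phi,\hat\psi$ belong to the targets. Then $\hat y-y^\circ=h\hat\phi$ and $\hat p-p^\circ=(1-\lambda)h\hat\psi$. By~\eqref{lip} and~\eqref{crude},
\[\|\hat\phi\|\le C(\ell+\chi+h\|\hat\phi\|+h\|\hat\psi\|),\qquad \|\hat\psi\|\le C(\Psi+h\|\hat\phi\|+h\|\hat\psi\|).\]
For small $h$ this gives $\|\hat\psi\|\le C\Psi$ and $\|\hat\phi\|\le C(\ell+\chi+h\Psi)$. Consequently
\begin{equation}
\rho^y\le(\eps^y)^{1/2}+Ch(\ell+\chi+h\Psi),\qquad \rho^z\le(\eps^z)^{1/2}+Ch\Psi.
\label{rho}
\end{equation}
This proves the second part of~\eqref{Sz}.

{\it Step 2.} Mark the residuals of $(y',p',A')$ with a prime. By~\eqref{proj}, and~\eqref{blend} with $\tilde p=\bar p+h\nabla F$, we have up to an additive constant
\begin{equation}
\mathbf L_n(y',p',A')=\omega_1\|r^{y\prime}\|^2+w\|r^{z\prime}\|_b^2+\omega_2h\|r^{\gamma\prime}\|_b^2+\omega_1R_1'+\omega_2R_2',
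\label{split}
\end{equation}
where
\[R_1'=\|r^{y\prime}-h\phi'\|^2-\|r^{y\prime}\|^2,\qquad R_2'=\|r'-h\psi'\|_b^2-\|r'\|_b^2.\]
Call a triple a \emph{competitor} if it differs from the trained triple in at most one component, which lies in its class and does not increase the corresponding one of the first three terms in~\eqref{split}. The trained triple is itself a competitor. Over all competitors, the infima of $\|r^{y\prime}\|$, $\|r^{z\prime}\|_b$ and $\|r^{\gamma\prime}\|_b$ are $\rho^y$, $\rho^z$ and $(\eps^\gamma)^{1/2}$.

A competitor moves the changed component by at most $C\|r^y\|$, $C\|r^z\|$ or $C\|r^\gamma\|$, respectively. By~\eqref{lip} and~\eqref{crude} it satisfies $\|\phi'\|\le C(\ell+\chi)$, $\|\psi'\|\le C\Psi$ and $\|r'\|\le C\chi$. Hence
\begin{equation}
|R_1'|\le Ch(\ell+\chi)\bigl(h(\ell+\chi)+\|r^y\|\bigr),\qquad |R_2'|\le CQ/w.
\label{Rbounds}
\end{equation}
In particular $|R_1'|\le\frac14\|r^y\|^2+C(h^2\ell^2+Q)$ and $\omega_2|R_2'|\le CQ$.

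{\it Step 3.} We compare the trained triple with competitors that change $y$, then $p$, then $A$. A change of $A$ does not affect $R_1'$. Using $\omega_1\ge\underline\omega$ in the first line, we obtain
\begin{align*}
\|r^y\|^2&\le(\rho^y)^2+\tfrac12\|r^y\|^2+C(\delta+h^2\ell^2+Q),\\
w\|r^z\|_b^2&\le w(\rho^z)^2+\tfrac12\|r^y\|^2+C(\delta+h^2\ell^2+Q),\\
\|r^\gamma\|_b^2&\le\eps^\gamma+\frac{\delta}{\omega_2h}+C(h\Psi^2+\chi\Psi).
\end{align*}
With~\eqref{rho} and~\eqref{crude}, the first two lines give~\eqref{Sy} and~\eqref{Sz}. Next,
\[\alpha=r^\gamma+J^\top H_n\pi_{n+1}+(J^\top P_n\nabla^2u_{n+1}-\nabla^2u),\]
so~\eqref{cons} gives $\Psi\le\ell+\|v\|+2\|r^\gamma\|+C\|H_n\pi_{n+1}\|+Ch^{1/2}K_n$. Insert the third line and $\chi\le C(\ell+\|v\|)$. For small $h$, Young's inequality absorbs the terms with $\Psi$ on the right, and~\eqref{Sg} follows.
\end{proof}

\subsection{The error as a function of the weights}
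\begin{theorem}[Error propagation in the DLBDP scheme]
\label{thm:main}
Assume AX, AY and $\omega_1\ge\underline\omega$, and let $\Lambda=\log\bigl(e/(\omega_1h+\omega_2)\bigr)$. There is a constant $C$, independent of $N$, the weights and the classes, such that for $N\ge C$ every run satisfies
\begin{equation}
\cE\le C\Bigl\{h+\Lambda N\sum_n\eps_n^y+(1+N\omega_2)\sum_n\eps_n^z+\frac1N\sum_n\eps_n^\gamma+\Bigl(\Lambda N+\frac1{\omega_2}\Bigr)\sum_n\delta_n\Bigr\}.
\label{main}
\end{equation}
\end{theorem}
\begin{proof}
Put
\[
\cB=h+\frac1h\sum_n(\eps_n^y+\delta_n)+\frac wh\sum_n\eps_n^z+h\sum_n\eps_n^\gamma+\frac1{\omega_2}\sum_n\delta_n,\qquad
\cB'=\cB+\frac\Lambda h\sum_n(\eps_n^y+\delta_n).
\]
By~\eqref{path} and $w/h\le C(1+N\omega_2)$, it suffices to prove
\[\max_n\|e_n\|^2+h\sum_n\|\alpha_n\|^2\le C\cB,\qquad \max_n\|\pi_n\|^2\le C\cB'.\]

{\it Step 1.} Let
\[\cR=e^{\beta T}h+\nn{r^y/h}^2+w\nn{r^z/h}^2,\]
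which is finite. Since $w\lambda^2\le h$ and $h\sum_nK_n^2\le C$, the bounds~\eqref{sources} give $\cS\le C\cR+C\nn{\pi}^2$. By~\eqref{La}, we have $\cS\le C\cR$ once $\beta$ exceeds a constant. Lemma~\ref{lem:linear} now yields
\begin{equation}
\nn{\ell}^2+\nn{v}^2\le C\beta^{-1}\cR+C_\beta h,\qquad w\nn{\chi/h}^2\le C\cR.
\label{A1}
\end{equation}
For the second bound we used~\eqref{Lc} and $r_n/h=\dot\pi_n-(P_n\pi_{n+1})\nabla a_n+\nabla\tau_n/h$, which is~\eqref{id3}. From~\eqref{Sg}, \eqref{Lb} and~\eqref{A1} we get
\begin{equation}
\nn{\Psi}^2\le C\cR+C_\beta\cB,\qquad w\nn{\Psi}^2\le C\beta^{-1/2}\cR+C_\beta\cB.
\label{A2}
\end{equation}

{\it Step 2.} By the Cauchy-Schwarz inequality and~\eqref{A1},
\begin{equation}
h^{-1}\sum_nB^nQ_n\le w\nn{\Psi}^2+C\cR^{1/2}\bigl(w\nn{\Psi}^2\bigr)^{1/2}.
\label{Qsum}
\end{equation}
By~\eqref{A2} and Young's inequality, this is at most $C\beta^{-1/4}\cR+C_\beta\cB$. Multiply~\eqref{Sy} and~\eqref{Sz} by $B^n/h$ and sum over $n$. The result is
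\[\cR\le C_\beta\cB+C\nn{\ell}^2+Ch^{-1}\sum_nB^nQ_n\le C_\beta\cB+C\beta^{-1/4}\cR.\]
We fix $\beta$ so large that $C\beta^{-1/4}\le1/2$, and we require $h\le1/\beta$. From now on $C$ may depend on this $\beta$. Then $\cS\le C\cR\le C\cB$. The bound on $e$ follows from~\eqref{La}, and the bound on $\alpha$ from the first part of~\eqref{A2}. Inserting $\nn{\Psi}^2\le C\cB$ into~\eqref{Qsum} also gives
\begin{equation}
h^{-1}\sum_nQ_n\le Cw^{1/2}\cB.
\label{Qsmall}
\end{equation}

{\it Step 3.} By~\eqref{sources} and~\eqref{Sy}, we have $h\|s_k\|\le C(\eps_k^y+\delta_k+Q_k)^{1/2}+Ch\ell_k$. Moreover, $h\sum_{k\ge1}(t_k+w)^{-1}\le\log(1+T/w)\le C\Lambda$. The Cauchy-Schwarz inequality, \eqref{Qsmall} and $\Lambda w^{1/2}\le C$ give
\begin{equation}
\Bigl(\sum_{k\ge1}\frac{(\eps_k^y+\delta_k+Q_k)^{1/2}}{(t_k+w)^{1/2}}\Bigr)^2\le C\,\frac\Lambda h\sum_k(\eps_k^y+\delta_k+Q_k)\le C\cB'.
\label{logstep}
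\end{equation}
Now~\eqref{Ld} and the bound on $e$ imply
\[\|\pi_n\|\le C(\cB')^{1/2}+C\sum_{n<k<N}ht_k^{-1/2}\bigl(\|\pi_k\|+\|\pi_{k+1}\|\bigr).\]
Since $\sum_{k\ge1}ht_k^{-1/2}\le2T^{1/2}$, the discrete Gr\"onwall lemma gives $\max_n\|\pi_n\|^2\le C\cB'$.
\end{proof}

The logarithm enters only through~\eqref{logstep}, so it is absent from the bounds on $Y$ and $\Gamma$. Estimating the sum in~\eqref{logstep} termwise shows that $\Lambda N\sum_n\eps_n^y$ may also be replaced by $N^2\max_n\eps_n^y$. With exact training and $\omega_2\le Ch$, an error $\cE=O(h)$ thus follows from
\[\eps_n^y=O(h^3),\qquad \eps_n^z=O(h^2),\qquad \eps_n^\gamma=O(h).\]
The bound~\eqref{KTbound} with fixed weights requires $O(h^3)$, $O(h^3)$ and $O(h^2)$.

For fixed weights, Theorem~\ref{thm:main} remains true with the targets of~\cite{KT} in~\eqref{eps}, the constant then depending on $\omega_2$. Indeed, the targets~\eqref{targets} were used only to derive~\eqref{rho}. Putting $\lambda=0$ in~\eqref{targets} adds $\lambda(\bar p_n+h\nabla F_n-\zeta_n)$ to $\hat p_n-p_n^\circ$. This term has norm at most $Ch\Psi_n/\omega_2$, so~\eqref{rho} still holds. In this way we recover~\eqref{KTbound} without identifying the two targets for $Z$, and with the $\Gamma$ term improved by a factor $N$.

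\subsection{Weights below the threshold}
The errors $\eps_n^z$ refer to targets that depend on the weights and on the networks trained earlier. A quantity that depends on neither is the best approximation error of the true solution,
\[\bar\eps_n^z:=\inf_{p\in\cN_n^z}\|p-\nabla u_n\|_b^2.\]
We compare it with the error measure of~\cite{HPW},
\[\cE_0:=\max_n\E|Y_{t_n}-y_n(X_n^\Delta)|^2+\sum_n\int_{t_n}^{t_{n+1}}\E|Z_t-z_n(X_n^\Delta)|^2dt.\]

\begin{theorem}[Quasi-optimality of the $Z$ network]
\label{thm:threshold}
Assume AX and AY, and let $\omega_2\le\vartheta\,\omega_1h$ for some $\vartheta<1$. Suppose that $0\in\cN_n^\gamma$ for all $n$. Consider a run with $|z_n|,|\gamma_n|\le N$ and $\delta_n\le\omega_2h^2$. Then, for $N\ge C$,
\begin{equation}
\cE_0\le C\Bigl\{h+N\sum_n\eps_n^y+\frac1N\sum_n\bar\eps_n^z\Bigr\},
\label{cea}
\end{equation}
where $C$ depends only on $a,b,f,g,d,T$ and $\vartheta$.
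\end{theorem}
\begin{proof}
We have $\omega_1\ge1/2$, $h\le w\le2h$ and $2(1-\lambda)\le2\vartheta/(1+\vartheta)<1$. Put $\bar\ell_n=\ell_n+\|v_n\|$, and note that $\delta_n\le h^2\ell_n^2$.

{\it Step 1.} By~\eqref{bessel}, $\|H_n\pi_{n+1}\|^2\le C\ell_n^2/h$. Since $0\in\cN_n^\gamma$ and $\ell_n^2\ge h$, also $\eps_n^\gamma\le\|\bar A_n\|_b^2\le C\ell_n^2/h$. Hence~\eqref{Sg} and~\eqref{crude} give
\[\Psi_n\le Ch^{-1/2}\bar\ell_n,\qquad Q_n\le Ch^{3/2}\bar\ell_n^2.\]
By~\eqref{Sz}, $\|r_n^z\|_b\le\rho_n^z+C(\eps_n^y/h)^{1/2}+Ch^{1/4}\bar\ell_n$. We also have $\rho_n^z\le(\bar\eps_n^z)^{1/2}+\|p_n^\circ-\nabla u_n\|_b$. Therefore
\[\|\pi_n\|_b\le2\|p_n^\circ-\nabla u_n\|_b+(\bar\eps_n^z)^{1/2}+C(\eps_n^y/h)^{1/2}+Ch^{1/4}\bar\ell_n.\]
By~\eqref{id2} and the H\"older continuity of $b$,
\[\|p_n^\circ-\nabla u_n\|_b\le(1-\lambda)(1+Ch^{1/2})\|\pi_{n+1}\|_b+C(\|v_n\|+h).\]
For small $h$ we conclude that
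\[\|\pi_n\|_b\le\varrho\|\pi_{n+1}\|_b+C\bigl((\bar\eps_n^z)^{1/2}+(\eps_n^y/h)^{1/2}+h^{1/2}+\|e_n\|+\|e_{n+1}\|+\|v_n\|\bigr),\]
where $\varrho<1$ depends only on $\vartheta$. Let $\cB_0$ be the expression in braces in~\eqref{cea}. Taking the norm $\nn{\cdot}$ gives
\begin{equation}
\nn{\pi}^2\le C(\nn{e}^2+\nn{v}^2)+C_\beta\cB_0.
\label{picontract}
\end{equation}

{\it Step 2.} We sharpen~\eqref{Sy}. Consider a competitor that changes $y_n$ into $y'$, and let $\psi,R_2$ belong to the trained triple. The bound on $z_n$ and $\gamma_n$ gives
\[h|\psi'-\psi|\le Ch(1+|p_n|+|A_n|)\,|y'-y_n|\le C|y'-y_n|.\]
The residual $r_n$ does not change, so
\[\omega_2|R_2'-R_2|\le Ch\|r_n^y\|\bigl(\|r_n\|+h\Psi_n+\|r_n^y\|\bigr)\le Ch\bar\ell_n\|r_n^y\|.\]
Combining this with~\eqref{split} and the first parts of~\eqref{rho} and~\eqref{Rbounds}, we get $\|r_n^y\|^2\le C(\eps_n^y+h^2\bar\ell_n^2)$.

{\it Step 3.} By Step~2, \eqref{sources}, \eqref{picontract} and~\eqref{La},
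\[\nn{s}^2\le C_\beta\cB_0+C(\nn{e}^2+\nn{v}^2)\le C_\beta\cB_0+C\beta^{-1}\nn{s}^2.\]
A large fixed $\beta$ gives $\nn{s}^2\le C\cB_0$. The claim follows from~\eqref{La}, \eqref{picontract} and~\eqref{path}.
\end{proof}

The bound $|z_n|,|\gamma_n|\le N$ can be enforced by clipping the outputs. According to Theorem~\ref{thm:threshold}, the size of the $Z$ network needed for a given accuracy does not grow when the time grid is refined.

\section{Lower bounds and examples}
\label{sec5}
In this section the weights are arbitrary, and we do not assume $\omega_1\ge\underline\omega$.

\subsection{Sharpness of the coefficients}
\begin{example}
\label{ex:zero}
Let $d=T=b=1$ and $x_0=a=f=g=0$, so that $Y=Z=\Gamma=0$.
\end{example}
By~\eqref{proj} and~\eqref{blend}, the loss in this example is, up to a constant,
\begin{equation}
\omega_1\|y-P_ny_{n+1}\|^2+w\|z-\lambda H_ny_{n+1}-(1-\lambda)P_nz_{n+1}\|^2+\omega_2h\|\gamma-H_nz_{n+1}\|^2.
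\label{zeroloss}
\end{equation}

\begin{theorem}
\label{thm:sharp}
There is a universal constant $c>0$ with the following property. Take any $N\ge2$, any weights, and any one of the four sums in~\eqref{main}. Then Example~\ref{ex:zero} admits classes of affine functions and a run for which this sum has any prescribed positive value, the other three sums vanish, and $\cE$ is at least $c$ times the corresponding term in braces in~\eqref{main}.
\end{theorem}
\begin{proof}
The runs below can be multiplied by any constant, so only ratios matter. In Steps~1--3, one network has a single prescribed function as its class at each step. The other two range over all affine functions and equal their targets.

{\it Step 1: the $Y$ network.} For $y_n=N-n$ we have $\eps_n^y=1$ and $\cE\ge N^2=N\sum_n\eps_n^y$. This suffices if $w>1/8$, because $\Lambda$ is then bounded. If $w\le1/8$, let
\[y_n(x)=x\sum_{k=\max(n,1)}^{N-1}c_k,\qquad c_k=\frac{1-(1-\lambda)^k}{t_k}.\]
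Then $\eps_0^y=0$ and $\eps_k^y=c_k^2t_k$ for $k\ge1$. The functions $z_n$ are constants with $z_n=\lambda y_{n+1}'+(1-\lambda)z_{n+1}$. Hence
\[z_0=\sum_{k\ge1}\bigl(1-(1-\lambda)^k\bigr)c_k=\sum_k\eps_k^y,\qquad z_0\ge(1-e^{-1})^2N\sum_{1/\lambda\le k<N}\frac1k\ge cN\log\frac{N\lambda}2.\]
As $N\lambda=\omega_1/w\ge7/(8w)$, we get $\cE\ge z_0^2\ge c\Lambda N\sum_n\eps_n^y$.

{\it Step 2: the $Z$ network.} Take the constants $z_n=(1-\lambda)z_{n+1}+(1-\lambda)^n$. Then
\[z_0=\sum_n(1-\lambda)^{2n}=\sum_n\eps_n^z,\qquad z_0\ge c\min(N,1/\lambda)\ge cNw.\]
Since $Nw=\omega_1+N\omega_2\ge(1+N\omega_2)/2$, the claim follows from $\cE\ge z_0^2$.

{\it Step 3: the $\Gamma$ network.} For $\gamma_n=1$ we have $\cE=1=N^{-1}\sum_n\eps_n^\gamma$.

{\it Step 4: the tolerances.} Keep the runs of Steps~1 and~3, but let all classes consist of all affine functions. The approximation errors now vanish. By~\eqref{zeroloss}, the runs have tolerances equal to $\omega_1$ times the former $\eps_n^y$, and $\omega_2h$ times the former $\eps_n^\gamma$, respectively. They satisfy $\cE\ge c\Lambda N\sum_n\delta_n$ and $\cE=\omega_2^{-1}\sum_n\delta_n$. We take the run with the larger coefficient.
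\end{proof}

In particular, a small $\omega_1$ does not reduce the coefficient of $\sum_n\eps_n^y$, although the form of~\eqref{KTbound} might suggest so.

\subsection{Weights at and above the threshold}
\begin{theorem}
\label{thm:failure}
Let $N\ge2$ and $\omega_2\ge\omega_1h$, so that $\varrho:=2\omega_2/(\omega_1h+\omega_2)\ge1$. Then Example~\ref{ex:zero} admits classes and a run of global minimizers that satisfy all the other hypotheses of Theorem~\ref{thm:threshold}, and for which
\[\cE_0\ge\tfrac12,\qquad \sum_n\eps_n^y=0,\qquad \sum_n\bar\eps_n^z=\varrho^{\,2-N}.\]
Thus~\eqref{cea} fails at and above the threshold. If $\omega_2\ge\vartheta\,\omega_1h$ with $\vartheta>1$, the amplification of $\bar\eps^z$ is exponential in $N$.
\end{theorem}
\begin{proof}
Put $c_n=\min(1,\varrho^{N/2-n})$. Let $\cN_n^y=\cN_n^\gamma=\{0\}$, $\cN_{N-1}^z=\{c_{N-1}\}$, and $\cN_n^z=\{0,c_n\}$ for $n\le N-2$. If $z_{n+1}=c_{n+1}$, the target for $z_n$ in~\eqref{zeroloss} is $(1-\lambda)c_{n+1}=\varrho c_{n+1}/2$. Since $0\le c_n\le\varrho c_{n+1}$, the constant $c_n$ is at least as close to this target as $0$ is. So $z_n=c_n$ is a run of global minimizers. It equals $1$ for $n\le N/2$. The only nonzero $\bar\eps_n^z$ is $\bar\eps_{N-1}^z=\varrho^{2-N}$.
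\end{proof}

Fixed weights can also fail when the class is the same at every step. The next example models an output weight stored with finite precision.
\begin{example}
\label{ex:quant}
Modify Example~\ref{ex:zero} by taking $f=\sin x$, so that $Z_t=2(1-e^{-(1-t)/2})\cos W_t$. Let $\cN_n^y=\R\sin x$, $\cN_n^\gamma=\{0\}$ and $\cN_n^z=\{\frac kM\cos x:k=0,\dots,M\}$, and train exactly.
\end{example}
Here $\eps_n^y=0$ and $\bar\eps_n^z\le M^{-2}$. Below the threshold, Theorem~\ref{thm:threshold} gives $\cE_0\le C(h+M^{-2})$. Now fix the weights. The coefficient of $\sin x$ in $y_n$ lies in $[0,1]$. If $z_{n+1}=0$, the target for $z_n$ is therefore $\cos x$ times a number in $[0,\lambda+h]$. For large $N$ we have $\lambda+h<1/(2M)$, and so $z_n=0$ for all $n$. Then $\cE_0\ge\E\int_0^1Z_t^2\,dt$, however large $M$ is.

\subsection{The Black-Scholes BSDE}
\label{sec53}
Let $a,b$ be constant and $f(y,z)=-Ry+z\theta$, with $R\ge0$ and $\theta\in\R^d$. This is Example~1 of~\cite{KT} in logarithmic prices. We minimize the loss over all measurable functions. We allow any payoff $g$ and any terminal label $z_N$ of at most exponential growth. Write $P=P_n$, $\partial\varphi=\nabla\varphi\,b$ and
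\[q=\frac1{1+Rh},\qquad \nu=\frac{\omega_2}{\omega_2+\omega_1hq^2(1+h|\theta|^2)},\qquad \tilde z_n=\partial Py_{n+1}.\]
The function $\tilde z_n$ is the hedge that a DBDP step would compute from $y_{n+1}$.

\begin{lemma}
\label{lem:BS}
The minimizers satisfy $y_n=q(Py_{n+1}+hz_n\theta)$ and
\begin{equation}
z_n-\tilde z_n=(\nu q)^{N-n}\Bigl(P^{N-n}z_N-\partial P^{N-n}\bigl(g-hf(g,z_N)\bigr)\Bigr).
\label{defect}
\end{equation}
\end{lemma}
\begin{proof}
We minimize~\eqref{proj} pointwise. Only the first term contains $y$, and it vanishes for the stated $y_n$. Put $z^*=q(Pz_{n+1}+h\,\partial P(z_{n+1}\theta))$. The minimum of the last two terms over $A$ is $\omega_2q^{-2}|z-z^*|^2/(1+h|\theta|^2)$. Minimizing over $z$ then gives $z_n=(1-\nu)\tilde z_n+\nu z^*$, that is,
\[z_n-\tilde z_n=\nu q\Bigl(Pz_{n+1}-\partial P\bigl(y_{n+1}-hf(y_{n+1},z_{n+1})\bigr)\Bigr).\]
For $n=N-1$ this is~\eqref{defect}. For $n<N-1$ we have $y_{n+1}-hf(y_{n+1},z_{n+1})=Py_{n+2}$, so the right-hand side equals $\nu qP(z_{n+1}-\tilde z_{n+1})$.
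\end{proof}

For a linear driver, the whole effect of the Malliavin loss is thus a terminal discrepancy, damped at a rate close to $\omega_1/\omega_2$.

\begin{example}[Call option]
Take $d=1$, $T=1$, $x_0=\log100$, $a=0.03$, $b=0.2$, $R=0.03$, $\theta=-0.1$, $g(x)=(e^x-100)^+$, $z_N=\partial g$ and $\omega_1=\omega_2=1/2$. These are the data of~\cite[Table~1(a)]{KT}.
\end{example}
Let $\mathsf A=h\theta\,\partial$. Lemma~\ref{lem:BS} gives $\tilde z_n=qP(\tilde z_{n+1}+\mathsf Az_{n+1})$ for $n<N-1$. Inserting~\eqref{defect} and iterating, we find
\begin{equation}
z_0=q^{N-1}\Bigl\{(1+\mathsf A)^{N-1}+q(\mathsf A-Rh)\Bigl(\nu^N+\mathsf A\sum_{k=1}^{N-1}\nu^k(1+\mathsf A)^{N-1-k}\Bigr)\Bigr\}\partial P^Ng.
\label{z0}
\end{equation}
The DBDP scheme corresponds to $\nu=0$. With $\Phi$ the standard normal distribution function,
\[\partial P^Ng(x)=0.2\,e^{x+0.05}\,\Phi\bigl(0.35+5(x-x_0)\bigr),\qquad Z_0=20\,\Phi(0.25).\]
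Table~\ref{tab} compares the resulting errors with those reported for trained networks.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & Scheme & Formula~\eqref{z0} & Reported in~\cite{KT}\\ \hline
$2$ & DBDP & $3.4\cdot10^{-3}$ & $3.22\cdot10^{-3}\ (3.64\cdot10^{-4})$\\
$2$ & DLBDP & $1.0\cdot10^{-3}$ & $9.55\cdot10^{-4}\ (1.29\cdot10^{-4})$\\ \hline
$8$ & DBDP & $2.1\cdot10^{-4}$ & $2.04\cdot10^{-4}\ (3.16\cdot10^{-5})$\\
$8$ & DLBDP & $7.8\cdot10^{-5}$ & $7.42\cdot10^{-5}\ (1.20\cdot10^{-5})$\\ \hline
\end{tabular}
\caption{Relative squared error of $Z_0$ for the call option. Reported standard deviations are in brackets.}
\label{tab}
\end{table}

All four values agree within one reported standard deviation, although~\eqref{z0} involves no network. In this test the gain over DBDP is therefore explained by the time discretization alone. It is a constant factor, and it is lost as $\omega_2\to0$.

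\begin{example}[Digital option]
Let $\theta=0$, and let $g$ be the indicator function of a half-space in $\R^d$. Automatic differentiation of $g$ returns $z_N=0$.
\end{example}
The bias of such pathwise labels in differential machine learning is studied in~\cite{GK}. For the DLBDP scheme, Lemma~\ref{lem:BS} gives its effect exactly:
\[z_0=(1-\nu^N)\,\tilde z_0,\qquad \tilde z_0(x_0)=q^{N-1}\partial P^Ng(x_0)\longrightarrow Z_0\ne0\quad(N\to\infty).\]
For fixed weights, the computed hedge converges to $(1-e^{-T\omega_1/\omega_2})Z_0$. With $\omega_1=1/(d+1)$, $d=50$ and $T=1$, this is about two percent of the true hedge. If the weights depend on $N$, the hedge converges to $Z_0$ if and only if $\omega_2\to0$.

\section{Conclusions}
\label{sec6}
The weights of the DLBDP loss determine how long an error in $Z$ is remembered. We have found the sharp worst-case coefficient of each network error, and of the optimization error, as a function of the weights. A derivative weight of the order of the time step gives all three processes $(Y,Z,\Gamma)$ while improving the known $Z$ and $\Gamma$ terms by a factor $N$. The ratio $\omega_2/\omega_1=h$ is the exact threshold for quasi-optimality of the $Z$ network. The choice $\omega_2/\omega_1=h/2$ meets both requirements and changes nothing else in the algorithm. Our upper bounds assume additive noise and smooth data. They account for sampling only through the tolerances $\delta_n$, and the weights that minimize the Monte Carlo variance may be different.

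\end{document}
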